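\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathring{\Delta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\begin{center}
{\large\bf Generic smooth economies have generic excess demand\\ when there are three consumers for every four goods}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
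\end{center}

\begin{abstract}
Genericity results for exchange economies are often proved for aggregate excess demand functions rather than for preferences. We determine when results of the first kind imply results of the second, for smooth economies with $\ell$ goods and $m$ consumers, on the open price simplex and in the Whitney $C^\infty$ topology. For any fixed endowments, every open and dense set of aggregate excess demands pulls back to an open and dense set of utility profiles if and only if $m\geq \frac34\ell-1$. A second threshold governs the size of the set of aggregate excess demands of all $m$-consumer economies: it has non-empty interior if $m\geq\frac12\ell$ and is nowhere dense otherwise. Both thresholds come from the singularities of a map built from the consumers' indirect utilities and marginal utilities of income.

The same method shows that the aggregate excess demands of smooth economies, with no bound on the number of consumers, form an open set. This answers a question of Castro and Gothen in the $C^\infty$ case.
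\end{abstract}

\noindent{\em Keywords:} aggregate excess demand, genericity, Sonnenschein-Mantel-Debreu, Whitney topology, singularities

\vspace{.3cm}

\noindent{\em JEL classification:} C02, C62, D11, D50

\section{Introduction}

We find the exact number of consumers for which every generic property of aggregate excess demand (AED) is also a generic property of smooth exchange economies. Generic means true on an open and dense set for the Whitney $C^\infty$ topology, and prices range over the whole open simplex.

It is common to identify an economy with its AED and to perturb the latter freely. Castro {\em et al.}\ \cite{CDG13} and Castro and Gothen \cite{CG} study finiteness of equilibria in this way. The justification is the theorem of Sonnenschein \cite{Son}, Mantel \cite{Man} and Debreu \cite{Deb74}: with $\ell$ goods, any continuous function obeying Walras' Law is, on a compact set of normalised prices, the AED of $\ell$ consumers. That theorem fails on the open simplex (Balasko \cite{Bal}). As a substitute, it is shown in \cite[Theorem~3.3]{CG} that rescaling the excess demands of $\ell$ Cobb--Douglas consumers fills a Whitney neighbourhood of their AED.

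This leads to two questions. How many consumers does it take to fill an open set of AEDs? And how many does it take for this to happen around almost every economy, so that perturbing the AED is a valid way of perturbing the economy? Since the number $\ell$ cannot be lowered in Debreu's theorem, one might expect it to answer both.

In fact the answers are smaller, and they differ from each other. An open set can be filled by $m$ consumers exactly when $m\geq\ell/2$, and then it can be filled by perturbing Cobb--Douglas consumers (Theorem~\ref{thm:half}). For any fixed endowments, genericity passes from AEDs to utility profiles exactly when $m\geq 3\ell/4-1$ (Theorem~\ref{thm:threequarters}). Between the two thresholds, which first separate for six goods and three consumers, the answer depends on the economy. Around some economies all small perturbations of the AED can be realised. Other open sets of economies produce only a nowhere dense set of AEDs.

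We also prove that the set of AEDs of all smooth economies is open (Theorem~\ref{thm:open}). This question is left open in \cite{CG}, where it is the remaining obstacle to generic finiteness of equilibria among all AEDs on the open simplex.

The problem of realising a perturbed AED by a nearby economy was taken up by Castro {\em et al.}\ \cite{CDG10}. Work on economies with fewer consumers than goods has been pointwise or local. Geanakoplos and Polemarchakis \cite{GP} study the restrictions on the Jacobian at one price. Chiappori and Ekeland \cite{CE99,CE04} treat demand as a combination of gradients, and we follow them in regarding it as a differential form. The proportion one half already appears in that literature. It occurs in the local decomposition of market demand with a freely chosen income distribution \cite{CE99}. Chiappori {\em et al.}\ \cite{CEB} show that $\ell/2+1$ consumers suffice at a single price if the Jacobian is negative semi-definite. Further local results are due to Ekeland and Nirenberg \cite{EN}, Ekeland and Djitt\'e \cite{ED} and Bryant \cite{Bry}. The convex Darboux theorem of \cite{EN,Bry} concerns a non-vanishing form of constant Pfaff rank near a point. We have to work on the whole simplex, including the equilibria, where the form vanishes, and the prices where its rank changes. The proportion three quarters comes from these singular prices, and we know of no precedent for it.

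Our criterion has a direct economic reading. At each price, consider the $m$ net trades and the $m$ vectors of income effects. If at every price these vectors span at least a hyperplane of the commodity space, then, under a further generic condition, all small perturbations of the AED can be realised. If they fail to do so at even one price, the AED lies in a fixed nowhere dense set.

Section~\ref{sec:prelim} sets out the model and translates it into the language of differential forms. Section~\ref{sec:sing} proves the two halves of the criterion. The main results are in Section~\ref{sec:main}, and Section~\ref{sec:final} discusses their scope.

\section{Preliminaries and duality}
\label{sec:prelim}

Let $\ell\geq2$ and $n=\ell-1$. The open price simplex is $\D=\{p\in\R^\ell_{++}:\sum_jp_j=1\}$, and $E\cong\R^n$ is its tangent space. Smooth means $C^\infty$.

All function spaces carry the Whitney $C^\infty$ topology. A basic neighbourhood of $f$ consists of the maps whose derivatives up to some finite order $k$ differ from those of $f$ by less than a given positive continuous function. Equivalently, one imposes a bound on the $C^k$ norm $\norm{\cdot}_{k,K}$ over each member $K$ of a locally finite family of compact sets. The order $k$ must be the same for all members. We use the following standard facts; see \cite[\S2]{Mat}, \cite[Chapter~II]{GG} and \cite[Chapter~2]{Hir}.
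\begin{itemize}
\item[(W1)] Differentiation and smooth pointwise operations are continuous. Composition $(f,g)\mapsto f\circ g$ is continuous when $g$ ranges over proper maps.
\item[(W2)] Diffeomorphisms form an open set, on which inversion is continuous.
\item[(W3)] Identify the $k$-jets of maps $\D\to\R^d$ with their Taylor polynomials. If $S$ is a semialgebraic set of $k$-jets of codimension greater than $n$, then the maps whose $k$-jet nowhere belongs to $\overline S$ form an open and dense set.
\end{itemize}
The last is a case of Thom's transversality theorem, because $\overline S$ is a finite union of submanifolds of codimension greater than $n$.

Let $\cU$ be the set of smooth utility functions in the sense of Debreu \cite{Deb72}. These are the smooth $u:\R^\ell_{++}\to\R$ such that $Du\gg0$, $D^2u$ is negative definite on $\ker Du$, and each set $\{x:u(x)\geq u(x_0)\}$ is closed in $\R^\ell$. The set $\cU$ is open. Indeed, the first two conditions are open conditions on the $2$-jet, and the third survives any perturbation smaller than $\min\{1,(u-\inf u)/2\}$.

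An economy with $m\geq 1$ consumers consists of a profile $u=(u_1,\dots,u_m)\in\cU^m$ and endowments $\omega=(\omega^1,\dots,\omega^m)$. We always assume $\omega^h\in\R^\ell_+\setminus\{0\}$ and $\sum_h\omega^h\gg0$. Consumer $h$ has a smooth demand $x_h(p,w)$ at wealth $w$, and excess demand $z_h(p)=x_h(p,p\cdot\omega^h)-\omega^h$. The AED $z=\sum_hz_h$ is a proper map on $\D$ and has at least one zero; see \cite{MC}. It belongs to
\[
\cW=\{z\in C^\infty(\D,\R^\ell): p\cdot z(p)=0\text{ for all }p\}.
\]
We write $Z_\omega:\cU^m\to\cW$ for the map taking a profile to its AED. We write $\cZ_m$ for the set of AEDs of all $m$-consumer economies, and put $\cZ^*=\bigcup_m\cZ_m$.

\begin{definition}
An economy $(u,\omega)$ is {\em flexible} if the image under $Z_\omega$ of every neighbourhood of $u$ is a neighbourhood of $Z_\omega(u)$ in $\cW$.
\end{definition}

Thus, in a flexible economy, every small perturbation of the AED is produced by a small change of utilities, with the same number of consumers and the same endowments.

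\begin{definition}
Let $T(p)\subset\R^\ell$ be the span of the $2m$ vectors $z_h(p)$ and $\partial_wx_h(p,p\cdot\omega^h)$. The {\em corank} of the economy at $p$ is $\ell-\dim T(p)$.
\end{definition}

Since $\R^\ell=E\oplus\R p$, a function $z\in\cW$ is determined by the $1$-form $-z\cdot dp$ on $\D$, and every $1$-form arises in this way. We identify $\cW$ with the space of $1$-forms by this homeomorphism.

For a consumer with endowment $\omega$ and indirect utility $I(p,w)$, put
\[
v(p)=I(p,p\cdot\omega),\qquad \lambda(p)=1/I_w(p,p\cdot\omega)>0 .
\]
Roy's identity $I_p=-I_wx$ shows that this consumer's excess demand is the form $\lambda\,dv$. The next lemma says that $v$ and $\lambda$ can be perturbed freely.

\begin{lemma}
\label{lem:duality}
For a fixed endowment $\omega\in\R^\ell_+\setminus\{0\}$, the map $u\mapsto(v,\lambda)$ from $\cU$ to $C^\infty(\D,\R\times\R_{++})$ is continuous and open.
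\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of smooth $f:\R^\ell_{++}\to\R$ such that $x\cdot Df(x)$ never vanishes and $g_f(x)=Df(x)/(x\cdot Df(x))$ is a diffeomorphism of $\R^\ell_{++}$. By (W1) and (W2), $\mathcal D$ is open and $f\mapsto f^*=f\circ g_f^{-1}$ is continuous on it. If $q=g_f(x)$ then $q\cdot x=1$, so
\[
df=(x\cdot Df)\,q\cdot dx=-(x\cdot Df)\,x\cdot dq .
\]
Hence $g_{f^*}=g_f^{-1}$ and $f^{**}=f$, so $f\mapsto f^*$ is a homeomorphism of $\mathcal D$.

For $u\in\cU$ the map $g_u$ is inverse to $q\mapsto x(q,1)$. Therefore $\cU\subset\mathcal D$, and $V=u^*$ satisfies $I(p,w)=V(p/w)$. It remains to show that $V\mapsto(v,\lambda)$ is continuous and open on the open set $\cU^*$.

Use coordinates $(p,t)\in\D\times\R$ on $\R^\ell_{++}$, given by $q=e^{-t}p/(p\cdot\omega)$. Then
\[
V(p,0)=v(p),\qquad \partial_tV(p,0)=(p\cdot\omega)/\lambda(p),
\]
which gives continuity. Let $\chi(t)$ be smooth, compactly supported and equal to $1$ near $0$. The function
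\[
V'=V+\chi(t)\Big[v'-v+t\,(p\cdot\omega)\Big(\frac1{\lambda'}-\frac1\lambda\Big)\Big]
\]
depends continuously on $(v',\lambda')$ and equals $V$ when $(v',\lambda')=(v,\lambda)$. For $(v',\lambda')$ near $(v,\lambda)$ it therefore lies in $\cU^*$, and it is mapped to $(v',\lambda')$. This proves openness.
\end{proof}

Let $N=2m-1$. To an economy we attach the map $\Psi=(\Phi,s):\D\to\R^N\times\R$ given by
\[
\Phi=\Big(v_1,\dots,v_m,\log\frac{\lambda_2}{\lambda_1},\dots,\log\frac{\lambda_m}{\lambda_1}\Big),\qquad s=\log\lambda_1 .
\]
On $\R^N\times\R$, with coordinates $(v_1,\dots,v_m,y_2,\dots,y_m,s)$, consider the form
\[
\theta=e^s\,(dv_1+e^{y_2}dv_2+\dots+e^{y_m}dv_m).
\]
This is $\sum_h\lambda_h\,dv_h$ in other coordinates, so $d\theta$ is non-degenerate and
\begin{equation}
\label{eq:pullback}
Z_\omega(u)=\Psi^*\theta .
\end{equation}
By Lemma~\ref{lem:duality}, the maps $u\mapsto\Psi$ and $u\mapsto\Phi$ are continuous and open. In particular $Z_\omega$ is continuous, and open and dense sets of maps $\Phi$ pull back to open and dense subsets of $\cU^m$.

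\begin{lemma}
\label{lem:corank}
A vector $X\in E$ lies in $\ker D\Phi(p)$ if and only if there is $a\in\R$ such that, at $p$,
\begin{equation}
\label{eq:kernel}
dv_h(X)=0\quad\text{and}\quad d\lambda_h(X)+a\lambda_h=0\quad\text{for all }h .
\end{equation}
The corank of the economy at $p$ equals $\dim\ker D\Phi(p)$.
\end{lemma}

\begin{proof}
The first statement follows from the definition of $\Phi$, and $a$ is determined by $X$. On $\R^\ell_{++}$ the functions $v_h$ and $\lambda_h$ are homogeneous of degrees $0$ and $1$. So \eqref{eq:kernel} says that all their differentials annihilate $X+ap$. Roy's identity and its derivative in $w$ give, for the indirect utility $I$ of consumer $h$,
\[
dv_h=-I_w\,z_h\cdot dp,\qquad d(1/\lambda_h)=-(I_{ww}\,z_h+I_w\,\partial_wx_h)\cdot dp .
\]
Hence $X\mapsto X+ap$ is an isomorphism from $\ker D\Phi(p)$ onto $T(p)^\perp$.
\end{proof}

\section{Crossing the singular prices}
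\label{sec:sing}

We show that singularities of $\Phi$ of corank one are harmless when the fibres of $\Phi$ are discrete, whereas those of higher corank constrain the AED.

\begin{theorem}
\label{thm:flexible}
Suppose that an economy has corank at most one at every price and that the fibres of $\Phi$ are discrete. Then the economy is flexible.
\end{theorem}

By \eqref{eq:pullback} we must solve $(\Psi')^*\theta=\Psi^*\theta+\delta$, with $\Psi'$ near $\Psi$, for every small form $\delta$. Equations of this kind belong to Gromov's theory of induced structures \cite[\S\S2.3, 3.4]{Gro}. We give a direct proof in three steps. The first is the classical device of straightening a Liouville vector field.

\begin{lemma}
\label{lem:straighten}
Let $B\subset\R^N$ be compact and let $R>0$. For every sufficiently $C^1$-small smooth $1$-form $\gamma$ supported in $B\times[-R,R]$ there is a diffeomorphism $F$ of $\R^N\times\R$, equal to the identity outside $B\times\R$, such that $F^*\theta=\theta+\gamma$. For each $k\geq1$, $F$ tends to the identity in $C^k$ on compact sets as $\gamma\to0$ in $C^{k+1}$.
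\end{lemma}

\begin{proof}
Put $\theta'=\theta+\gamma$. For small $\gamma$ the form $d\theta'$ is non-degenerate, so $\iota_Yd\theta'=\theta'$ defines a vector field $Y$. It equals $\partial_s$ outside the support of $\gamma$, and $ds(Y)\geq1/2$ everywhere if $\gamma$ is small. Its flow $\varphi_t$ is therefore complete, and every orbit crosses $\{s=-R-1\}$ exactly once, transversally. So
\[
G(q,s)=\varphi_{s+R+1}(q,-R-1)
\]
is a diffeomorphism taking $\partial_s$ to $Y$. It is the identity on $\{s<-R\}$ and outside $B\times\R$.

Since $\theta'(Y)=0$, Cartan's formula gives $\mathcal L_Y\theta'=\theta'$. Thus $G^*\theta'$ and $\theta$ both solve $\mathcal L_{\partial_s}\beta=\beta$. They agree on $\{s<-R\}$, hence everywhere. Take $F=G^{-1}$.

If $\gamma\to0$ in $C^{k+1}$ then $Y\to\partial_s$ in $C^k$. As orbits cross the support of $\gamma$ in bounded time, $G-\mathrm{id}$ tends to zero uniformly with its first $k$ derivatives. The same then holds for $F-\mathrm{id}$.
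\end{proof}

The map $F$ may move points of $B\times\R$ that are far from the support of $\gamma$. To localise its effect on prices we use the following notion. A {\em patch} for $\Psi=(\Phi,s)$ is a pair $K\subset U$, with $K$ compact and $U$ open and relatively compact in $\D$, such that
\begin{itemize}
\item[(a)] $(\Phi,s+\rho)$ is an embedding on $U$ for some smooth $\rho:\D\to\R$;
\item[(b)] $\Phi(K)\cap\Phi(\partial U)=\emptyset$.
\end{itemize}

\begin{lemma}
\label{lem:patch}
Let $(K,U)$ be a patch for $\Psi$, let $k\geq1$ and let $\epsilon>0$. There is $\epsilon'>0$ with the following property. Suppose that $\norm{\Psi'-\Psi}_{k+2,\overline U}<\epsilon'$ and that $\delta$ is a $1$-form supported in $K$ with $\norm{\delta}_{k+1,K}<\epsilon'$. Then there is a smooth map $\Psi''$, equal to $\Psi'$ outside a compact subset of $U$, such that
\[
(\Psi'')^*\theta=(\Psi')^*\theta+\delta\qquad\text{and}\qquad\norm{\Psi''-\Psi'}_{k,\overline U}<\epsilon .
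\]
\end{lemma}

\begin{proof}
Adding $\rho$ to the last component of a map multiplies the pull-back of $\theta$ by $e^\rho$. After replacing $\delta$ by $e^\rho\delta$ we may therefore assume that $\Psi$ itself embeds $U$. A tubular neighbourhood gives an open set $O\supset\Psi(U)$ and a smooth $r:O\to U$ with $r\circ\Psi=\mathrm{id}$ on $U$.

Choose a compact neighbourhood $B$ of $\Phi(K)$ disjoint from $\Phi(\partial U)$, and $R>\max_K|s|$. Then $\overline U\cap\Phi^{-1}(B)$ is a compact subset of $U$ containing $K$. Let $U_1$ be an open neighbourhood of it with $\overline{U_1}\subset U$. Let $\chi$ be a smooth function with compact support in $O\cap(B\times[-R,R])$ and equal to $1$ near $\Psi(K)$.

Write $\Psi'=(\Phi',s')$. If $\epsilon'$ is small, then:
\begin{itemize}
\item $\Phi'(\overline U\setminus U_1)$ is disjoint from $B$;
\item $\Psi'(\overline{U_1})\subset O$, and $\chi=1$ on $\Psi'(K)$;
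\item $g=r\circ\Psi'$ is a diffeomorphism of $U_1$ onto its image, $C^{k+2}$-close to the identity.
\end{itemize}
Extend $(g^{-1})^*\delta$ by zero and put $\gamma=\chi\cdot r^*(g^{-1})^*\delta$. This form is supported in $B\times[-R,R]$, tends to zero in $C^{k+1}$ with $\epsilon'$, and satisfies $(\Psi')^*\gamma=\delta$ on $U_1$.

Take $F$ from Lemma~\ref{lem:straighten}. Define $\Psi''=F\circ\Psi'$ on $U_1$ and $\Psi''=\Psi'$ elsewhere. The map $\Psi''$ differs from $\Psi'$ only on $\overline U\cap(\Phi')^{-1}(B)$, a compact subset of $U_1$, so it is smooth. The equation and the estimate follow from Lemma~\ref{lem:straighten}.
\end{proof}

Each use of this lemma costs two derivatives. To remain in the Whitney topology we must therefore cover the simplex in finitely many rounds.

\begin{lemma}
\label{lem:cover}
Under the hypotheses of Theorem~\ref{thm:flexible} there is a locally finite family of patches $(K_a,U_a)$ such that the interiors of the $K_a$ cover $\D$. The family can be divided into $2^{N+1}$ classes, in each of which the $U_a$ are pairwise disjoint.
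\end{lemma}

\begin{proof}
Every $p$ has a neighbourhood satisfying (a). Indeed, since $\dim\ker D\Phi(p)\leq1$, we can choose $\rho$ so that $s+\rho$ is a linear function which is injective on this kernel.

Let $\tau:\D\to[0,\infty)$ be continuous and proper. For $i=0,1,\dots$ put
\[
S_i=\tau^{-1}[i,i+1],\qquad O_i=\tau^{-1}\big(i-\tfrac13,i+\tfrac43\big).
\]
The $O_i$ form a locally finite family, and those with $i$ of the same parity are disjoint.

Fix $i$. Choose $\epsilon>0$ so that each closed $\epsilon$-ball centred in $S_i$ lies in $O_i$ and in an open set satisfying (a). There is $d>0$ such that every connected subset of $\overline{O_i}$ whose image under $\Phi$ has diameter at most $d$ has itself diameter less than $\epsilon$. Otherwise, a Hausdorff limit of closures of such sets, with $d\to0$, would be a connected set of diameter at least $\epsilon$ inside one fibre of $\Phi$.

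Tile $\R^N$ by a grid of closed cubes $C$, and let $C^+$ be the concentric open cube with $3/2$ times the side. Take the grid so fine that $C^+$ has diameter at most $d$. Colour the cubes with $2^N$ colours, according to the parities of their positions in the grid. Distinct cubes of one colour then have disjoint $C^+$.

For each $C$, let $U$ range over the components of $O_i\cap\Phi^{-1}(C^+)$ that meet $S_i\cap\Phi^{-1}(C)$. By compactness this gives finitely many sets for our fixed $i$. Each $\overline U$ lies in one of the $\epsilon$-balls. So (a) holds and $\overline U\subset O_i$. Since $U$ is a component, it follows that $\Phi(\partial U)\cap C^+=\emptyset$ and that $U\cap S_i\cap\Phi^{-1}(C)$ is compact. Let $K$ be a compact neighbourhood of this last set in $U$. Then $\Phi(K)\subset C^+$, so (b) holds.

The interiors of these sets $K$ cover $S_i$. Now let $i$ vary, and classify the patches by the parity of $i$ and the colour of $C$.
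\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flexible}]
Take the patches of Lemma~\ref{lem:cover} and a partition of unity $(\phi_a)$ with $\phi_a$ supported in $K_a$. Let $\psi_j$ be the sum of the $\phi_a$ in class $j$, for $j=1,\dots,c=2^{N+1}$.

Let $\cV_j$ be any neighbourhood of $\Psi$. We claim that there are a neighbourhood $\cV_{j-1}$ of $\Psi$ and a neighbourhood $\mathcal O_j$ of $0\in\cW$ such that, for all $\Psi'\in\cV_{j-1}$ and $\delta\in\mathcal O_j$, some $\Psi''\in\cV_j$ satisfies
\[
(\Psi'')^*\theta=(\Psi')^*\theta+\psi_j\delta .
\]
We may assume that $\cV_j$ is given by an order $k\geq 1$ and a positive function $\epsilon(p)$. Require $\Psi'$ to satisfy the same bounds with $\epsilon(p)/2$. Apply Lemma~\ref{lem:patch} to $\phi_a\delta$ in every patch of class $j$, with $\epsilon=\frac12\min_{\overline{U_a}}\epsilon(p)$. The modifications have disjoint supports, so they can be made simultaneously. The conditions on $\Psi'$ and $\delta$ are bounds of order at most $k+2$ on a locally finite family of compact sets. They hold on Whitney neighbourhoods, which proves the claim.

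By Lemma~\ref{lem:duality}, a given neighbourhood of $u$ is mapped onto a neighbourhood $\cV_c$ of $\Psi$. Construct $\cV_{c-1},\dots,\cV_0$ in turn. If $\delta\in\bigcap_j\mathcal O_j$, then $c$ successive modifications of $\Psi$ give a map in $\cV_c$ that pulls $\theta$ back to $\Psi^*\theta+\delta$. By \eqref{eq:pullback} the economy is flexible.
\end{proof}

When $2m\geq\ell$, the hypothesis on fibres costs little. The next lemma is an elementary instance of the genericity of finite singularity type, which \cite{CDG13,CG} apply to the AED itself. We apply it to $\Phi$.

\begin{lemma}
\label{lem:discrete}
Let $N\geq n$. For an open and dense set of maps $\Phi:\D\to\R^N$, every $p$ with $\dim\ker D\Phi(p)\leq1$ is isolated in its fibre.
\end{lemma}

\begin{proof}
Use affine coordinates centred at $p$. Let $S$ be the set of $\ell$-jets for which $\Phi(c(t))-\Phi(0)=O(t^{\ell+1})$ along some polynomial curve $c$ of degree at most $\ell$, with $c(0)=0$ and one coordinate equal to $t$. For a given $c$ this imposes $\ell N$ independent linear conditions. The curves depend on $\ell(n-1)$ parameters. So $S$ is semialgebraic of codimension at least $\ell(N-n+1)>n$, and (W3) applies.

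If $\dim\ker D\Phi(p)\leq1$, then some $n-1$ components of $\Phi$ have independent differentials at $p$. Near $p$ the fibre thus lies on a regular curve, which we parametrise by one of the coordinates. If $p$ is not isolated in the fibre, then $\Phi-\Phi(p)$ vanishes to infinite order along this curve, and the $\ell$-jet belongs to $S$.
\end{proof}

We turn to higher corank. The obstruction concerns the skew-symmetric part of the Jacobian of the AED. It is a failure of transversality to a stratification by rank, of the kind studied for differential forms by Martinet \cite{Mar}.

\begin{theorem}
\label{thm:obstruction}
There is a closed nowhere dense set $\cN\subset\cW$, depending only on $\ell$, that contains the AED of every economy whose corank is at least two at some price.
\end{theorem}

\begin{proof}
To a $1$-form $\alpha$ on $\D$ attach the following field of skew forms on the $\ell$-dimensional space $E\oplus\R$:
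\[
\Omega\big((X,a),(X',a')\big)=d\alpha(X,X')+a\,\alpha(X')-a'\alpha(X).
\]
Call the $2$-jet of $\alpha$ at $p$ {\em degenerate} if there are constant vectors $\xi=(X,a)$ and $\xi'=(X',a')$, with $X$ and $X'$ linearly independent, such that
\begin{itemize}
\item[(i)] $\xi$ and $\xi'$ lie in the kernel of $\Omega$ at $p$;
\item[(ii)] the function $\Omega(\xi,\xi')$ on $\D$ has zero differential at $p$.
\end{itemize}
These conditions depend only on the plane spanned by $\xi$ and $\xi'$.

Fix this plane. The value of $\Omega$ at $p$ depends only on the $1$-jet of $\alpha$ and can be any skew form. So (i) imposes $\binom\ell2-\binom{\ell-2}2=2\ell-3$ independent linear conditions. Choose affine coordinates $t_1,\dots,t_n$ centred at $p$ with $X=\partial_1$ and $X'=\partial_2$. Adding $f\,dt_2$ to $\alpha$, with $f$ a quadratic form, preserves the $1$-jet. It changes the differential in (ii) by $d(\partial_1f)$, which is arbitrary. So (ii) imposes $n$ further independent conditions.

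The planes depend on $2\ell-4$ parameters. The degenerate jets therefore form a semialgebraic set of codimension at least $n+1$. Let $\cN$ be the set of forms whose $2$-jet lies in its closure at some point. By (W3), $\cN$ is closed and nowhere dense.

For the AED $\alpha=\sum_h\lambda_h\,dv_h$ of an economy we have
\[
\Omega(\xi,\xi')=\sum_h\Big[\big(d\lambda_h(X)+a\lambda_h\big)\,dv_h(X')-\big(d\lambda_h(X')+a'\lambda_h\big)\,dv_h(X)\Big].
\]
If the corank at $p$ is at least two, Lemma~\ref{lem:corank} gives solutions $\xi,\xi'$ of \eqref{eq:kernel} with $X,X'$ independent. The formula shows that any solution lies in the kernel of $\Omega$ at $p$, so (i) holds. Every term of $\Omega(\xi,\xi')$ is a product of two functions vanishing at $p$, so (ii) holds. Hence $\alpha\in\cN$.
\end{proof}

\section{Genericity and the number of consumers}
\label{sec:main}

For fixed endowments, let $\cA\subset\cU^m$ be the set of profiles with corank at most one at every price. It is open, being defined by an open condition on the $1$-jet of $\Phi$. It coincides with the set of flexible economies up to a nowhere dense set.

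\begin{theorem}
\label{thm:criterion}
For any $\ell$, $m$ and endowments, the flexible economies contain an open and dense subset of $\cA$ and are contained in the closure of $\cA$. If $2m<\ell$ then $\cA$ is empty.
\end{theorem}

\begin{proof}
At an equilibrium price the net trades add up to zero, so $\dim T(p)\leq2m-1$. If $2m<\ell$ the corank there is at least two, and $\cA$ is empty. If $2m\geq\ell$ then $N\geq n$, and Lemma~\ref{lem:discrete} and Theorem~\ref{thm:flexible} give an open and dense subset of $\cA$ consisting of flexible economies. Finally, by Theorem~\ref{thm:obstruction}, an economy outside the closure of $\cA$ has a neighbourhood that is mapped into $\cN$. It is therefore not flexible.
\end{proof}

We can now identify the first threshold.

\begin{theorem}
\label{thm:half}
If $2m<\ell$ then $\cZ_m$ is nowhere dense in $\cW$. If $2m\geq\ell$ then $\cZ_m$ has non-empty interior. More precisely, whenever the endowments span a space of dimension at least $\ell-m$, there are Cobb--Douglas utilities for which the economy is flexible.
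\end{theorem}

\begin{proof}
If $2m<\ell$, Theorems~\ref{thm:criterion} and~\ref{thm:obstruction} give $\cZ_m\subset\cN$. If $2m\geq\ell$, endowments as in the last statement exist, so it suffices to prove that statement.

Let $L$ be the span of the endowments. Since $\dim L^\perp\leq m$, there is a subspace $H\subset L^\perp$ of codimension at most one and dimension at most $m-1$. Choose $a_1,\dots,a_m\in\D$, with $a_1=(1/\ell,\dots,1/\ell)$, whose span $A$ contains $H$. For instance, add to $a_1$ small multiples of vectors spanning $H$, and normalise. With logarithms and quotients of vectors taken coordinatewise, put
\[
u_h(x)=a_h\cdot\log x .
\]
Then $x_h(p,w)=w\,a_h/p$, so $T(p)$ is spanned by the vectors $\omega^h$ and $a_h/p$. Hence
\[
T(p)^\perp=\{\xi\in L^\perp:\ \xi/p\in A^\perp\}.
\]
If such a $\xi$ lies in $H\subset A$, then $\sum_j\xi_j^2/p_j=0$ and $\xi=0$. So the corank is everywhere at most the codimension of $H$ in $L^\perp$. If this codimension is zero, $\Phi$ is an immersion and Theorem~\ref{thm:flexible} applies. Otherwise write $L^\perp=H\oplus\R b$. We must check that the fibres of $\Phi$ are discrete.

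We have $\lambda_h=p\cdot\omega^h$ and $v_h=\log(p\cdot\omega^h)-a_h\cdot\log p+\text{constant}$. As $\Phi$ is homogeneous of degree zero, we may normalise prices by $p\cdot\omega^1=1$. The fibre through $p^0$ is then
\[
\{p\in M:\ \log p-\log p^0\in A^\perp\},\qquad M=(p^0+L^\perp)\cap\R^\ell_{++}.
\]
The set $M$ is bounded because $\sum_h\omega^h\gg0$. The slices $M_t=M\cap(p^0+tb+H)$ are non-empty for $t$ in a bounded open interval $J$.

We argue as in Birch's theorem \cite{Bir}. The function $\sum_jp_j(\log(p_j/p_j^0)-1)$ has gradient $\log p-\log p^0$ and positive definite Hessian. It extends continuously to the boundary of the orthant, where its inward derivative is $-\infty$. It therefore has exactly one critical point $c(t)$ on $M_t$, and $c$ is analytic by the implicit function theorem. Since $H\subset A$, the fibre lies on the curve $c$.

As $t$ tends to an end of $J$, the point $c(t)$ stays bounded and approaches the boundary of the orthant. So $a_1\cdot\log c(t)\to-\infty$. This analytic function of $t$ is thus non-constant, and its level sets are discrete. It is constant on the fibre, so the fibre is discrete.
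\end{proof}

For example, with four goods, the two consumers given by
\[
a_1=\tfrac14(1,1,1,1),\quad\omega^1=(2,2,2,2),\qquad a_2=\tfrac16(1,1,2,2),\quad\omega^2=(2,2,3,1)
\]
form a flexible economy. Here $H$ is spanned by $(-1,-1,1,1)$.

Next we show that any economy can be made flexible, without changing its AED, by splitting one of its consumers.

\begin{theorem}
\label{thm:open}
The set $\cZ_m$ is contained in the interior of $\cZ_{m+2\ell-2}$. Consequently $\cZ^*$ is open in $\cW$, and hence in the subspace of proper maps.
\end{theorem}

\begin{proof}
Let $r=2n+1$. Replace the first consumer by $r$ copies, each with endowment $\omega^1/r$ and utility $x\mapsto u_1(rx)$. Each copy has data $(v_1,\lambda_1/r)$.

The non-injective linear maps $\R^n\to\R^{2n}$ have codimension $n+1$. By (W3) there is an immersion $(f_1,\dots,f_{2n}):\D\to\R^{2n}$ as close to zero as we wish. Put $f_r=-(f_1+\dots+f_{2n})$. By Lemma~\ref{lem:duality} we can change the utility of the $i$th copy so that its data become $(v_1+f_i,\lambda_1/r)$. The AED is unchanged, since
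\[
\sum_{i=1}^r\frac{\lambda_1}{r}\,d(v_1+f_i)=\lambda_1\,dv_1 .
\]
A vector annihilated by every $d(v_1+f_i)$ is annihilated by their sum $r\,dv_1$, hence by every $df_i$, and so is zero. The map $\Phi$ of the new economy is therefore an immersion. By Theorem~\ref{thm:flexible} this economy, which has $m+2n$ consumers, is flexible.
\end{proof}

The following consequence is anticipated in \cite[Section~4]{CG}.

\begin{corollary}
\label{cor:finite}
The AEDs with finitely many equilibria contain an open and dense subset of $\cZ^*$.
\end{corollary}

\begin{proof}
By (W3), the forms with only non-degenerate zeros are open and dense in $\cW$, and so in the open set $\cZ^*$. The zeros of such an AED are isolated, and they form a compact set by properness.
\end{proof}

Our main theorem identifies the second threshold.

\begin{theorem}
\label{thm:threequarters}
Fix $\ell\geq2$, $m\geq1$ and any endowments $\omega$. The following are equivalent:
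\begin{itemize}
\item[(a)] $4m\geq3\ell-4$;
\item[(b)] the flexible economies contain an open and dense subset of $\cU^m$;
\item[(c)] $Z_\omega^{-1}(\mathcal O)$ is open and dense in $\cU^m$ for every open and dense $\mathcal O\subset\cZ^*$.
\end{itemize}
If (a) fails, then $Z_\omega$ maps a non-empty open subset of $\cU^m$ into the nowhere dense set $\cN$.
\end{theorem}

\begin{proof}
When $N\geq n\geq2$, the linear maps $E\to\R^N$ with two-dimensional kernel form a manifold $\Sigma$ of codimension
\[
\sigma=2(N-n+2)=4m-2\ell+4 .
\]
Its closure consists of the maps with kernel of dimension at least two. Condition (a) says exactly that $\sigma>n$.

Assume (a). Then $2m\geq\ell$: otherwise $3\ell-4\leq4m\leq2\ell-2$, which forces $\ell=2$ and $2m\leq1$. So $N\geq n$. By (W3), $D\Phi$ avoids $\overline\Sigma$ for a dense set of maps $\Phi$; when $n=1$ there is nothing to avoid. Hence $\cA$ is dense, and (b) follows from Theorem~\ref{thm:criterion}.

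Assume (b). The set $Z_\omega^{-1}(\mathcal O)$ is open by continuity. Any non-empty open subset of $\cU^m$ contains a flexible economy. Its image therefore contains a non-empty open subset of $\cZ^*$, and meets $\mathcal O$. This proves (c).

By Theorem~\ref{thm:open}, $\cZ^*\setminus\cN$ is open and dense in $\cZ^*$. So the last statement of the theorem shows that (c) implies (a). To prove that statement, assume $4m\leq3\ell-5$. By Theorem~\ref{thm:obstruction} it suffices to find a non-empty open set disjoint from $\cA$. If $2m<\ell$ we can take all of $\cU^m$.

Suppose then that $2m\geq\ell$. The two inequalities give $\ell\geq5$, $m\leq\ell-3$ and $\sigma\leq n$. Give all consumers the same Cobb--Douglas utility $a\cdot\log x$. Then $T(p)$ is spanned by $a/p$ and the endowments, so $\dim T(p)\leq m+1\leq\ell-2$. Thus $D\Phi(p)\in\overline\Sigma$ at every price.

Fix $p$. We perturb $\Phi$ by a fixed bump function, equal to $1$ near $p$, times a polynomial of degree two with small coefficients. First choose the linear part so that $D\Phi(p)\in\Sigma$. Let $K$ and $C$ be the kernel and cokernel of $D\Phi(p)$. The map $D\Phi$ is transverse to $\Sigma$ at $p$ if and only if the second derivative induces a surjection
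\[
E\longrightarrow\mathrm{Hom}(K,C),\qquad X\longmapsto D^2\Phi(p)(X,\cdot\,).
\]
Some symmetric bilinear map has this property. Indeed, write $E=K\oplus K'$. On $K\times K$ take an inner product times a non-zero vector of $C$, so that $K$ is mapped injectively. On $K'\times K$ symmetry imposes no constraint. Since $\dim K'=n-2\geq\sigma-2$, we can map $K'$ onto a complement of the image of $K$. Surjectivity is the non-vanishing of some minor, so it holds for a dense set of second derivatives. We can thus achieve it with an arbitrarily small quadratic part.

Since $u\mapsto\Phi$ is open, the perturbed map comes from a profile in $\cU^m$. A transverse intersection persists under small perturbations. So every profile near this one has corank two at some price, and lies outside $\cA$.
\end{proof}

\begin{remark}
It is conjectured in \cite[Section~3]{CG} that the rescaling construction given there works for other utilities, provided that $m=\ell$ and consumer $h$ owns only good $h$. Its conclusion, that the rescalings fill a neighbourhood consisting of AEDs, holds for all utilities in $\cU$. Suppose that $\xi\cdot z_h(p)=0$ for all $h$, and let $c=\xi_i/p_i$ be the largest of the ratios $\xi_j/p_j$. The vector $\xi-cp$ is non-positive, has zero $i$th coordinate, and is orthogonal to $z_i(p)$, whose other coordinates are positive. Hence $\xi=cp$, and the $z_h(p)$ span $p^\perp$. Using a smooth right inverse, every $z'\in\cW$ near $\sum_h z_h$ can be written as $\sum_h\mu_hz_h$ with the $\mu_h$ Whitney-close to $1$. By Lemma~\ref{lem:duality}, each pair $(v_h,\mu_h\lambda_h)$ belongs to a smooth consumer.
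\end{remark}

\section{Final remarks}
\label{sec:final}

For smooth economies with at least $3\ell/4-1$ consumers, any property shown to hold on an open and dense set of AEDs also holds on an open and dense set of utility profiles, whatever the endowments. Corollary~\ref{cor:finite} is one such property. With fewer consumers the transfer is not automatic, and has to be justified for the property at hand. We do not claim that finiteness of equilibria is among the properties for which it fails.

Our arguments are confined to the $C^\infty$ setting. Theorem~\ref{thm:flexible} loses a finite number of derivatives, and we make no assertion about AEDs that are only of class $C^k$.

Between the two thresholds, Theorem~\ref{thm:threequarters} gives open sets of economies none of which is flexible. The AED of such an economy might still be generated by a distant, flexible economy with the same number of consumers. We have not determined for which $m$ in this range the interior of $\cZ_m$ is dense in $\cZ_m$.

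\begin{thebibliography}{99}

\bibitem{Bal} Balasko, Y. (1986): The class of aggregate excess demand functions, in {\em Contributions to Mathematical Economics, in Honor of G\'erard Debreu}, North-Holland, 47--56.

\bibitem{Bir} Birch, M.W. (1963): Maximum likelihood in three-way contingency tables, {\em Journal of the Royal Statistical Society B} 25, 220--233.

\bibitem{Bry} Bryant, R.L. (2015): On the convex Pfaff-Darboux theorem of Ekeland and Nirenberg, arXiv:1512.07100.

\bibitem{CDG10} Castro, S.B.S.D., S. Dakhlia and P.B. Gothen (2010): Direct perturbations of aggregate excess demand, {\em Journal of Mathematical Economics} 46, 562--571.

\bibitem{CDG13} Castro, S.B.S.D., S. Dakhlia and P.B. Gothen (2013): From singularity theory to finiteness of Walrasian equilibria, {\em Mathematical Social Sciences} 66, 169--175.

\bibitem{CG} Castro, S.B.S.D. and P.B. Gothen (2025): Walrasian equilibria are almost always finite in number, arXiv:2510.25738.

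\bibitem{CE99} Chiappori, P.A. and I. Ekeland (1999): Aggregation and market demand: an exterior differential calculus viewpoint, {\em Econometrica} 67, 1435--1457.

\bibitem{CE04} Chiappori, P.A. and I. Ekeland (2004): Individual excess demands, {\em Journal of Mathematical Economics} 40, 41--57.

\bibitem{CEB} Chiappori, P.A., I. Ekeland and M. Browning (2007): Local disaggregation of negative demand and excess demand functions, {\em Journal of Mathematical Economics} 43, 764--770.

\bibitem{Deb72} Debreu, G. (1972): Smooth preferences, {\em Econometrica} 40, 603--615.

\bibitem{Deb74} Debreu, G. (1974): Excess demand functions, {\em Journal of Mathematical Economics} 1, 15--21.

\bibitem{ED} Ekeland, I. and N. Djitt\'e (2006): An inverse problem in the economic theory of demand, {\em Annales de l'Institut Henri Poincar\'e, Analyse Non Lin\'eaire} 23, 269--281.

\bibitem{EN} Ekeland, I. and L. Nirenberg (2002): A convex Darboux theorem, {\em Methods and Applications of Analysis} 9, 329--344.

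\bibitem{GP} Geanakoplos, J.D. and H.M. Polemarchakis (1980): On the disaggregation of excess demand functions, {\em Econometrica} 48, 315--332.

\bibitem{GG} Golubitsky, M. and V. Guillemin (1973): {\em Stable Mappings and Their Singularities}, Springer.

\bibitem{Gro} Gromov, M. (1986): {\em Partial Differential Relations}, Springer.

\bibitem{Hir} Hirsch, M.W. (1976): {\em Differential Topology}, Springer.

\bibitem{Man} Mantel, R.R. (1974): On the characterization of aggregate excess demand, {\em Journal of Economic Theory} 7, 348--353.

\bibitem{Mar} Martinet, J. (1970): Sur les singularit\'es des formes diff\'erentielles, {\em Annales de l'Institut Fourier} 20, 95--178.

\bibitem{MC} Mas-Colell, A. (1985): {\em The Theory of General Economic Equilibrium: A Differentiable Approach}, Cambridge University Press.

\bibitem{Mat} Mather, J.N. (1969): Stability of $C^\infty$ mappings II: infinitesimal stability implies stability, {\em Annals of Mathematics} 89, 254--291.

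\bibitem{Son} Sonnenschein, H. (1972): Market excess demand functions, {\em Econometrica} 40, 549--563.

\end{thebibliography}

\end{document}
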